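# Asymptotic Balance and Directed Motion: Crossing Times of the Adaptive Integration Method on a Homogeneous Ladder

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive integration satisfies detailed balance asymptotically, and its order parameter is expected to move as a simple random walk. We ask how long the method takes to cross $N$ windows for the first time. We assume statistically identical windows with regular, light-tailed fluctuations, complete equilibration between moves, and a quadrature rule that is exact for the true mean force. The answer depends on an explicit constant, $\chi$, which changes sign when the ladder is entered from the other end. The crossing time is linear in $N$ if $\chi>0$ and is asymptotic to $|\chi|N^2\ln N/2$ if $\chi<0$. For $\chi=0$ we find its limiting law on the scale $N^2$. Even ordinary running averages with the trapezoidal rule can give $\chi\ne0$.

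## 1 Introduction

The adaptive integration method of Fasnacht, Swendsen, and Rosenberg [1], like the adaptive biasing force method [2], keeps a running average of the force at each value of an order parameter, $\lambda$. The integral of these averages is subtracted from the energy. Earl and Deem [3] treated the method as a Markov chain of infinite order and argued that it converges on a fixed, finite state space. They noted that, once the estimates have converged, $\lambda$ may perform a simple random walk. For a regularized adaptive biasing force diffusion, convergence was proved by Benaïm, Bréhier, and Monmarché [4].

A free energy difference is not available until the simulation has crossed the whole range of $\lambda$. Does the random walk picture describe this first crossing? A simple random walk crosses $N$ windows after about $N$ visits to each. Each force then has an error of order $N^{-1/2}$, so the integrated bias has an error of order one. The question is thus a borderline one, which convergence at fixed $N$ cannot settle.

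We study it on a homogeneous ladder of windows $\lambda=0,1,2,\ldots$. In units of $k_BT$, let

$$U(\mathbf x,\lambda)=F(\lambda)+V(\mathbf x-\lambda\mathbf h),\qquad \int e^{-V}=1,\tag{1}$$

so that $F$ is the free energy. Before each attempted move, the configuration is drawn afresh from equilibrium in the current window, $k$. Thus $\mathbf y=\mathbf x-k\mathbf h$ has density $e^{-V}$. Apart from the contribution of $F$, the force $\partial U/\partial\lambda$ and the energy changes for moves to $k\pm1$ are

$$\xi=-\mathbf h\cdot\nabla V(\mathbf y),\qquad W^\pm=V(\mathbf y\mp\mathbf h)-V(\mathbf y).\tag{2}$$

The estimated forces, $\hat f_k$, are integrated by the rule

$$\hat F(k+1)-\hat F(k)=a\hat f_k+a'\hat f_{k+1},\qquad 0\le a\le1,\quad a'=1-a.\tag{3}$$

The choice $a=1/2$ is the trapezoidal rule, used with nearest-neighbor moves in Ref. [5]. To isolate the effect of noise, we assume that the rule is exact for $F$, that is, $F(k+1)-F(k)=aF'(k)+a'F'(k+1)$. For the trapezoidal rule this admits every $C^1$ quadratic spline with integer knots, and so barriers of any height. The function $F$ then cancels from the dynamics.

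We allow a pilot run of $m\ge0$ samples per window, and a constant offset $\theta$ in each running sum. The usual algorithm has $\theta=0$. After $i$ steps in window $k$, the error in $\hat f_k$ is

$$\bar\xi_k(i)=\frac{\theta+\xi_{k,1-m}+\cdots+\xi_{k,i}}{m+i}.\tag{4}$$

If $m=0$ we set $\bar\xi_k(0)=0$, which corresponds to a zero initial guess and constant $F$.

The walk starts at $\lambda_0=0$. Let $L_k(t)$ count the times $s<t$ with $\lambda_s=k$, and put $\Delta_k=a\bar\xi_k(L_k(t))+a'\bar\xi_{k+1}(L_{k+1}(t))$. At each step a direction is proposed by a fair coin, and

$$\mathrm{acc}(k\to k+1)=\min\{1,e^{\Delta_k-W^+}\},\qquad \mathrm{acc}(k\to k-1)=\min\{1,e^{-\Delta_{k-1}-W^-}\}.\tag{5}$$

Moves below $0$ are rejected. The force of the configuration just tested is then recorded in window $k$. The crossing time is $T_N=\min\{t:\lambda_t=N\}$.

Let $p_\pm(\Delta)=\frac12E\min\{1,e^{\pm\Delta-W^\pm}\}$. We use only the following properties of the real random variables $(\xi,W^+,W^-)$.

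- **(A1)** $E\xi=0$, $\sigma^2=E\xi^2>0$, and $Ee^{r|\xi|}<\infty$ for every $r$.
- **(A2)** $p_+(\Delta)=e^\Delta p_-(\Delta)$. This is detailed balance at fixed bias, and it follows from Eqn. 2 by a shift of $\mathbf y$.
- **(A3)** $P(|W^\pm|\le s)\le Cs$ for all $s>0$.

Let $\iota^\pm$ be the indicator that a step $\pm1$ is proposed and accepted when $\Delta=0$. Define

$$p=E\iota^\pm,\qquad g_\pm=E[\xi\mid\iota^\pm=1],\qquad q=P(W^+>0\mid\iota^+=1),$$

and

$$\chi=\theta+\left(a-\tfrac12\right)\sigma^2+a(1-q)g_++a'qg_-,\tag{6}$$

$$v=\frac2p+2\sigma^2+2(g_+-g_-),\qquad b_*=\frac1p+a\sigma^2+g_+.\tag{7}$$

Note that $v=\sigma^2+E[(\xi+(\iota^+-\iota^-)/p)^2]>0$.

**Theorem.** *Assume (A1)–(A3), fix $a$, $m$, and $\theta$, and let $N\to\infty$.*

*(a) If $\chi>0$, there is a constant $c\in[1,\infty)$ such that $T_N/N\to c$ and $\lambda_t/t\to1/c$ almost surely.*

*(b) If $\chi<0$, then in $L^1$,*

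$$\frac{T_N}{N^2\ln N}\to\frac{|\chi|}2,\qquad \frac{L_{\lfloor xN\rfloor}(T_N)}{N\ln N}\to|\chi|(1-x)\quad(0\le x<1).$$

*(c) If $\chi=0$, there is a constant $b\ge0$ such that, for all $s>0$,*

$$Ee^{-sT_N/N^2}\to\left[\cosh\sqrt{vs/2}\,\right]^{-2b/v}.\tag{8}$$

*Moreover, $|b-\max(b_*,0)|\le C(m+1)^{-1/2}$, with $C$ independent of $m$.*

We know of no earlier result on this crossing time. Exit times of the Wang–Landau algorithm have been analyzed in a small model [6]. Jourdain, Lelièvre, and Zitt [7] proved ergodicity of metadynamics on a fixed ladder, using the edge-by-edge representation of Tóth and Vető [8]. We borrow that representation, together with the older idea of reading the histogram backward from the target [9, 10].

The closest limit theorems concern excited random walks, whose speed and scaling are governed by a finite total drift per site [11–13]. Recent general theorems cover recurrent self-interacting walks whose histograms scale to powers of squared Bessel processes [14]. In our problem a step depends on the histories of neighboring windows, the running averages have long memory, and the effective total drift diverges logarithmically when $\chi\neq0$.

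In Sec. 2 we give a general condition under which a random recursion has three regimes of growth. In Sec. 3 we show that the histogram of adaptive integration satisfies this condition, which proves the Theorem. Examples and limitations are discussed in Sec. 4.

## 2 Theory

Let $\omega_n$, $n\in\mathbb Z$, be independent and identically distributed, and let $E_n$ denote expectation given $(\omega_j)_{j\le n}$. Let $z\mapsto\Phi(z;\omega,\omega')$ be a nondecreasing, unbounded map of $\{0,1,\ldots\}$ into itself. We consider

$$Z_{n+1}=\Phi_n(Z_n),\qquad \Phi_n(z)=\Phi(z;\omega_n,\omega_{n+1}),\tag{9}$$

with $Z_0=0$. Successive maps share an input, so $Z_n$ need not be a Markov chain. We handle this by looking one step ahead, in the manner of Gordin [15], and then use test functions in the manner of Lamperti [16]. Put

$$\psi(z,\omega_0)=E[\Phi_0(z)\mid\omega_0],\qquad \delta(z)=\psi(\Phi_0(z),\omega_1)-\psi(z,\omega_0).$$

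Our condition is that there are constants $\chi$, $b_0$, and $v>0$, and a variable $K=K(\omega_0)\ge1$ with all moments finite, such that for all $z$

$$\begin{aligned}
|\psi(z,\omega_0)-z|&\le K(1+z)^{3/5},\\
|E_0\delta(z)-b_0+\chi\ln(1+z)|&\le K(1+z)^{-1/5},\\
|E_0\delta(z)^2-vz|&\le K(1+z)^{4/5},\\
E_0|\delta(z)|^3&\le K(1+z)^{8/5}.
\end{aligned}\tag{10}$$

We also require that large values be accessible: almost surely,

$$P\big(\Phi_{-1}(\Phi_{-2}(0))\ge n\mid\omega_0\big)>0\quad\text{for every }n.\tag{11}$$

**Proposition.** *Assume Eqns. 10 and 11. If $\chi>0$, then $\sup_nEZ_n<\infty$. If $\chi<0$, then $Z_n/(n\ln n)\to|\chi|$ in $L^1$. If $\chi=0$, then Eqn. 8 holds for $Z_1+\cdots+Z_N$ in place of $T_N$, with $b=\max(b_0,0)$.*

*The generator.* Let $S_n=\psi(Z_n,\omega_n)=E_nZ_{n+1}$ and $\delta_n=S_{n+1}-S_n$. We write $K_n\geq1$ for a fixed function of $\omega_n$ with all moments finite, which may change from line to line.

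The first line of Eqn. 10 gives $1+S_n\le(1+K)(1+Z_n)$, with $K=K(\omega_n)$. It also shows that either $1+S_n\ge(1+Z_n)/2$ or $1+Z_n\le(2K)^{5/2}$. Hence $(1+S_n)/(1+Z_n)$ lies between $1/K_n$ and $K_n$, and its logarithm has size at most $K_n(1+S_n)^{-2/5}$. Therefore the last three lines of Eqn. 10 hold for the conditional moments of $\delta_n$, with $S_n$ in place of $z$ and $K_n$ in place of $K$. Also,

$$E|Z_n-S_n|\le E\big[K_n(1+S_n)^{3/5}\big]\le C(1+ES_n)^{3/5}.\tag{12}$$

By induction, $ES_n^2<\infty$.

Suppose $|f^{(j)}(x)|\le C(1+x)^{\alpha-j}$ for $x\ge0$ and $0\le j\le3$, where $\alpha$ is $1$ or $2$. The second-order Taylor remainder for an increment $d\ge-x$ is at most $C|d|^3(1+x)^{\alpha-3}$. For $|d|\le(1+x)/2$ this is Taylor's theorem, and otherwise each term obeys the bound separately. Thus

$$\begin{gathered}
\big|E_nf(S_{n+1})-f(S_n)-\mathcal Lf(S_n)\big|\le K_n(1+S_n)^{\alpha-6/5},\\
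\mathcal Lf(x)=[b_0-\chi\ln(1+x)]f'(x)+\tfrac12vxf''(x).
\end{gathered}\tag{13}$$

*Escape to infinity.* By monotonicity, $\Phi_{n-1}\circ\cdots\circ\Phi_{n-j}(0)$ increases with $j$ to a limit $Z_n^*$. The $j$th term has the law of $Z_j$. The limit is finite for one $n$ exactly when it is finite for all $n$, so by ergodicity this event has probability $0$ or $1$. We claim that

$$Z^*_0=\infty\quad\text{if }\chi<0,\text{ or if }\chi=0\text{ and }b_0>0.\tag{14}$$

Suppose not. Then $Z^*$ is a stationary, adapted solution of Eqn. 9, and the conditional moment bounds apply to $S_n^*=\psi(Z_n^*,\omega_n)$. There are constants $c,C>0$ such that its drift is at least $2c$ whenever $S_n^*>CK_n^5$. Put $\Lambda_n=\max(CK_n^5,D)$, with the constant $D$ so large that $E\Lambda_n\le D+c$. The stationary sequence $Q_n=\max(S_n^*-\Lambda_n,0)$ then satisfies

$$E_0(Q_1-Q_0)\ge c\,\mathbf 1_{Q_0>0},\qquad E_0(Q_1-Q_0)^2\le K_0(1+Q_0).$$

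The bounded function $f_R(x)=Rx/(R+x)$ obeys

$$f_R(y)-f_R(x)\ge\frac{R^2(y-x)}{(R+x)^2}-\frac{(y-x)^2}{R+x}\qquad(x,y\ge0).$$

Since $Ef_R(Q_1)=Ef_R(Q_0)$, we obtain

$$cE\left[\frac{R^2\,\mathbf 1_{Q_0>0}}{(R+Q_0)^2}\right]\le E\left[K_0\frac{1+Q_0}{R+Q_0}\right].$$

Letting $R\to\infty$ gives $P(Q_0>0)=0$. On the other hand, given $\omega_0$ there is an $n$ with $\psi(n,\omega_0)>\Lambda_0$, and Eqn. 11 gives $P(Z_0^*\ge n\mid\omega_0)>0$. This contradiction proves Eqn. 14.

When $Z_0^*=\infty$, both $Z_n$ and $S_n$ tend to infinity in probability, and so $E[K_n(1+S_n)^{-1/5}]\to0$.

*The case $\chi>0$.* Eqn. 13 with $f(x)=x^2$ and Young's inequality give $E_nS_{n+1}^2-S_n^2\le-S_n+K_n$. Hence $\sum_{n<N}EZ_{n+1}\le CN$. As $EZ_n$ is nondecreasing, it is bounded.

*The case $\chi<0$.* Let $G(x)=(x+e)/\ln(x+e)$. Then $\mathcal LG$ is bounded and tends to $|\chi|$, and $\mathcal L(G^2)=(2|\chi|+o(1))G$ as $x\to\infty$. Eqns. 13 and 14 give $EG(S_n)\sim|\chi|n$. Young's inequality absorbs the remainder for $G^2$, so for every $\varepsilon>0$

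$$EG(S_{n+1})^2-EG(S_n)^2\le(2|\chi|+\varepsilon)EG(S_n)+C_\varepsilon.$$

Thus $\limsup EG(S_n)^2/n^2\le\chi^2$, and $G(S_n)/n\to|\chi|$ in $L^2$.

Now $x\sim G(x)\ln G(x)$ and $x\le2G(x)\ln G(x)$. Hence $S_n/(n\ln n)\to|\chi|$ in probability, and this ratio is bounded by the uniformly integrable variables $C(1+G(S_n)/n)^{3/2}$. The convergence therefore holds in $L^1$, and Eqn. 12 transfers it to $Z_n$.

*The case $\chi=0$.* Eqn. 13 gives $ES_n\le C(n+1)$ and then $ES_n^2\le C(n+1)^2$. If $Z_0^*<\infty$, then $b=0$ by Eqn. 14. The $S_n$ are then tight, so $EZ_{n+1}=ES_n=o(n)$, and the limit in Eqn. 8 is $1$, as required.

If $Z_0^*=\infty$, then $E|E_n\delta_n-b_0|\to0$. Since $S_n\ge0$, this forces $b_0\ge0$, so $b=b_0$. The function

$$\phi(t)=\sqrt{2s/v}\,\tanh\big[(1-t)\sqrt{vs/2}\,\big]$$

solves $\phi'+s=v\phi^2/2$ with $\phi(1)=0$. For $0\le n\le N$, define

$$\Xi_n=\frac{\phi(n/N)S_n}N+\frac s{N^2}\sum_{j<n}S_j+b\int_{n/N}^1\phi\ \ge0.$$

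With $\phi$ evaluated at $(n+1)/N$, we have $\Xi_{n+1}-\Xi_n=x+y$, where

$$x=\frac{\phi\delta_n}N,\qquad y=-\frac{b\phi}N+\frac{v\phi^2S_n}{2N^2}+O\!\left(\frac1{N^2}+\frac{S_n}{N^3}\right).$$

The derivatives of $e^{-\Xi}$ are bounded for $\Xi\ge0$. Its second-order Taylor remainder is therefore at most $\min(|x+y|^3,|x+y|^2)$, and

$$e^{-\Xi_{n+1}}-e^{-\Xi_n}=e^{-\Xi_n}\left(-x-y+\tfrac12x^2\right)+O\big(|x|^3+|xy|+y^2\big).$$

The error has mean $O(N^{-7/5})$. The conditional mean of the bracket is

$$-\frac\phi N(E_n\delta_n-b)+\frac{\phi^2}{2N^2}(E_n\delta_n^2-vS_n)+O\!\left(\frac1{N^2}+\frac{S_n}{N^3}\right),$$

and the $L^1$ norms of these terms sum to $o(1)$ over $n<N$. Hence $Ee^{-\Xi_N}-Ee^{-\Xi_0}\to0$. Finally, $\Xi_0\to b\int_0^1\phi=(2b/v)\ln\cosh\sqrt{vs/2}$, while $\Xi_N-sN^{-2}\sum_{n\le N}Z_n\to0$ in $L^1$ by Eqn. 12. This proves the Proposition.

## 3 Application to Adaptive Integration

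*Reduction to two windows.* We store the randomness of each window in a *stack*. A stack consists of the pilot forces and an infinite list of independent *marks*, one of which is used at each step in that window. A mark contains a copy of $(\xi,W^+,W^-)$, a direction, and a uniform variable. The move is accepted if this variable is below the probability in Eqn. 5.

The running averages of each stack are almost surely bounded. By the conditional Borel–Cantelli lemma, if a window is visited infinitely often, so is the next. Hence $T_N<\infty$.

From an upper stack $\omega$ and a lower stack $\omega'$, run the algorithm on two windows only, rejecting all proposals to leave them. Let $Y_t$ be $0$ in the lower window and $1$ in the upper, with $Y_0=0$. Let $I_t$ and $J_t$ count the lower and upper marks used, so that $I_t+J_t=t$. Define

$$\tau(z)=\min\{t:Y_t=1,\ J_t=z\},\qquad \Phi(z;\omega,\omega')=I_{\tau(z)}.$$

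This map is nondecreasing. Eqn. 22 below shows that it is finite and unbounded.

When the full walk leaves $\{k,k+1\}$, it can return only through the window from which it left, and $\Delta_k$ does not change while it is away. So the full walk, watched on this pair, is the two-window chain. Before $T_N$, the last mark used in the pair is an upward proposal from $k+1$, unless $k+1=N$, in which case the chain has just entered the upper window for the first time. In either case $L_k(T_N)=\Phi(L_{k+1}(T_N))$. Numbering the stacks downward from window $N$, we obtain Eqn. 9, and

$$\big(L_{N-n}(T_N)\big)_{0\le n\le N}\overset d=(Z_n)_{0\le n\le N},\qquad T_N\overset d=Z_1+\cdots+Z_N.\tag{15}$$

Eqn. 11 is easily checked. Condition on $\omega_0$ and on all forces and energy changes in $\omega_{-1}$. With positive probability, the first $n$ marks of $\omega_{-1}$ point downward and have uniform variables below $\exp(-W^--\sup|\bar\xi_{-1}|-\sup|\bar\xi_0|)$. When this stack is the lower one, none of these marks moves the chain, so $\Phi_{-2}(0)\ge n$. When it is the upper one, all of them do, so $\Phi_{-1}(n)\ge n$. It remains to prove Eqn. 10.

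*Moment conventions.* We write $X=\mathcal O(c)$ if $\|X\|_r\le C_rc$ for every finite $r$. We write $X=\tilde{\mathcal O}(z^\alpha)$ if $X=\mathcal O(z^{\alpha+\varepsilon})$ for every $\varepsilon>0$. Such bounds multiply, and they survive conditional expectation.

If $X_n=\mathcal O(c(1+|n|)^\alpha)$ for integer $n$, then for each $\varepsilon>0$ there is $K=\mathcal O(1)$ with

$$|X_n|\le Kc(1+|n|)^{\alpha+\varepsilon}\quad\text{for all }n\text{ simultaneously}.\tag{16}$$

To see this, bound the $r$th power of the supremum by a sum, with $r>1/\varepsilon$. Eqn. 16 lets us substitute random indices without any independence.

We use the Burkholder–Rosenthal inequality [17]. For a martingale starting at $0$, with increments $d_s$ and predictable quadratic variation $\langle M\rangle$, and for $r\ge2$, it states that

$$\|M_t\|_r\le C_r\|\langle M\rangle_t^{1/2}\|_r+C_r\Big(\sum_{s<t}\|d_s\|_r^r\Big)^{1/r}.$$

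Running means form a reverse martingale, so Doob's inequality and (A1) give, uniformly in $m$,

$$\sup_{j\ge i}|\bar\xi(j)|=\mathcal O\big((m+i+1)^{-1/2}\big),\qquad \exp\big(\sup_j|\bar\xi(j)|\big)=\mathcal O(1).\tag{17}$$

All constants up to and including Eqn. 24 are uniform in $m$.

*An exact identity.* Let $x_t$ and $y_t$ be the current errors in the lower and upper windows, and let $w_t=|x_t|+|y_t|$. Let $\mathbb E_t$ denote expectation given both pilot runs and the marks used before time $t$. By (A2), the two expressions

$$H(x,y)=\frac{e^{ax}}{p_+(ax+a'y)}=\frac{e^{-a'y}}{p_-(ax+a'y)}$$

agree. Put $H_t=H(x_t,y_t)$. Then $H_t\mathbb E_t(Y_{t+1}-Y_t)$ equals $e^{ax_t}$ in the lower window and $-e^{-a'y_t}$ in the upper. Each of these values involves only one stack.

The function $p_+$ is Lipschitz and is at least $pe^{-|\Delta|}$. Its right derivative is $\frac12E[e^{\Delta-W^+};W^+>\Delta]$, which equals $pq+O(|\Delta|)$ by (A3). Thus $H$ is locally Lipschitz. With $w=|x|+|y|$, the function $H$ and its one-sided derivatives $\partial_xH$, $\partial_yH$ are within $Cwe^{Cw}$ of

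$$1/p,\qquad a(1-q)/p,\qquad -a'q/p,$$

respectively.

Let $n_t$ be $m+1+I_t$ in the lower window and $m+1+J_t$ in the upper. In the lower window, if $n_t\ge2$, the new force $\xi$ changes $x_t$ by $(\xi-x_t)/n_t$. Acceptance probabilities are Lipschitz in $\Delta$, so $\mathbb E_t[\xi Y_{t+1}]=pg_++O(w_t)$. In the upper window, $y_t$ changes by $(\xi-y_t)/n_t$, and $\mathbb E_t[\xi Y_{t+1}]=-pg_-+O(w_t)$, because $E\xi=0$. With $\kappa_+=a(1-q)g_+$ in the lower window and $\kappa_-=a'qg_-$ in the upper, we find

$$\mathbb E_t[Y_{t+1}(H_{t+1}-H_t)]=\frac{\kappa_\pm}{n_t}+\rho_t,\qquad |\rho_t|\le Ce^{Cw_t}\left(\frac{w_t}{n_t}+\frac1{n_t^2}\right).\tag{18}$$

For $n_t=1$ this bound is immediate.

For any stack, define

$$A^+(n)=\sum_{i=0}^{n-1}\left(e^{a\bar\xi(i)}-1+\frac{\kappa_+}{m+i+1}\right),\qquad A^-(n)=\sum_{i=0}^{n-1}\left(1-e^{-a'\bar\xi(i)}+\frac{\kappa_-}{m+i+1}\right).\tag{19}$$

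In a two-window chain, quantities marked $+$ are evaluated on the lower stack and those marked $-$ on the upper. Let $R_t=\sum_{s<t}\rho_s$. Let $M$ be the martingale with $M_0=0$ and increments $Y_{t+1}H_{t+1}-\mathbb E_t[Y_{t+1}H_{t+1}]$. Summing

$$Y_{t+1}H_{t+1}-Y_tH_t=H_t(Y_{t+1}-Y_t)+Y_{t+1}(H_{t+1}-H_t)$$

gives the identity

$$I_t-J_t=Y_tH_t-A^+(I_t)-A^-(J_t)-R_t-M_t.\tag{20}$$

*Size of the terms.* By Eqn. 17, $\sup_tH_t=\mathcal O(1)$, and so $M_t=\mathcal O(t^{1/2})$. The absolute values of the first $t$ summands in Eqn. 19 add up to $\mathcal O(t^{1/2})$. Each value of $n_s$ occurs at most twice, so $R_t=\mathcal O(1+\ln t)$. Thus

$$I_t-J_t=\mathcal O(t^{1/2}).\tag{21}$$

By Eqn. 16, $J_t\to\infty$, so $\tau(z)$ is finite. At $t=\tau(z)$, the difference $d=\Phi(z)-z$ satisfies $|d|\le K(2z+|d|)^{1/2+\varepsilon}$. For $\varepsilon<1/2$ this yields, with a new $K=\mathcal O(1)$,

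$$|\Phi(z)-z|\le K(1+z)^{1/2+\varepsilon}\quad\text{for all }z.\tag{22}$$

By Eqn. 21, the indicator of $\min(I_t,J_t)<t/4$ is $\mathcal O((1+t)^{-1})$. Splitting on this event, and using Eqn. 17 and $(m+1)(t+1)\ge m+t+1$, we find $w_t=\mathcal O((m+t+1)^{-1/2})$ and $1/n_t=\mathcal O((m+t+1)^{-1})$. Hence $\rho_t=\mathcal O((m+t+1)^{-3/2})$, the sum $R_\infty$ converges, and for $t\ge0$

$$H_t-1/p=\mathcal O\big((m+t+1)^{-1/2}\big),\qquad R_\infty-R_t=\mathcal O\big((m+t+1)^{-1/2}\big).\tag{23}$$

For any stack, let $P^\pm(n)=\sum_{i=1}^n(\iota_i^\pm/p-1)$. Let $Y^0_{t+1}$ be the position that the current mark would produce if $\Delta$ were zero. Then $P^+(I_t)-P^-(J_t)$ is the martingale with increments $(Y^0_{t+1}-\mathbb E_tY^0_{t+1})/p$. Its difference from $M$ has increments $\mathcal O(1)$, with conditional variance at most

$$2\mathbb E_t(H_{t+1}-1/p)^2+2w_t/p^2=\mathcal O\big((1+t)^{-1/2}\big).$$

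The Burkholder–Rosenthal inequality, with $r\ge4$, gives

$$M_t=P^+(I_t)-P^-(J_t)+\mathcal O(t^{1/4}).\tag{24}$$

*Expansion about a fixed level.* From here on, constants may depend on $m$ unless stated otherwise. Fix $z\ge2$, and write $a_+=a$, $a_-=a'$. For every $n\ge0$,

$$\begin{aligned}
P^\pm(n)-P^\pm(z)&=\mathcal O\big(|n-z|^{1/2}\big),\\
A^\pm(n)-A^\pm(z)-a_\pm(n-z)\bar\xi(z)&=\mathcal O\big(|n-z|^{3/2}/z\big).
\end{aligned}\tag{25}$$

The first line is the usual bound for independent sums. For the second, the $i$th summand in Eqn. 19 is $a_\pm\bar\xi(i)+\mathcal O(1/(i+1))$, and Eqn. 4 gives $\bar\xi(i)-\bar\xi(z)=\mathcal O(|i-z|^{1/2}/z)$ for $i\ge z/2$. This settles $n\ge z/2$. For $n<z/2$, each of the three terms is $\mathcal O(z^{1/2})$, which suffices.

Let $\zeta=z+\tilde{\mathcal O}(z^{1/2})$ be any random nonnegative integer. By Eqn. 22, $\Phi(\zeta)=z+\tilde{\mathcal O}(z^{1/2})$. Hence $\tau=\tau(\zeta)=2z+\tilde{\mathcal O}(z^{1/2})$, and $1/\tau=\mathcal O(1/z)$ by Markov's inequality. We evaluate Eqn. 20 at $\tau$, substituting into Eqns. 23 and 25 by means of Eqn. 16:

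$$\begin{aligned}
\Phi(\zeta)-\zeta={}&\frac1p-R_\infty-M_\tau-A^+(z)-A^-(z)\\
&-a(\Phi(\zeta)-z)\bar\xi_{\rm lower}(z)-a'(\zeta-z)\bar\xi_{\rm upper}(z)+\tilde{\mathcal O}(z^{-1/4}).
\end{aligned}\tag{26}$$

For any stack, put $A=\sum_{i<z}\bar\xi(i)$, and

$$B^+=-P^+(z)-aA,\qquad B^-=P^-(z)-a'A.$$

Both are $\mathcal O(z^{1/2})$. Using Eqns. 24 and 25 for $M_\tau$, we obtain the coarser form

$$\Phi(\zeta)-\zeta=B^+_{\rm lower}+B^-_{\rm upper}+\tilde{\mathcal O}(z^{1/4}).\tag{27}$$

Within one stack, for $i\le j\le z$ and $m+i\ge1$,

$$E\bar\xi(i)=\frac\theta{m+i},\qquad \mathrm{Cov}(\bar\xi(i),\bar\xi(j))=\frac{\sigma^2}{m+j},\qquad \mathrm{Cov}(\bar\xi(i),P^\pm(z))=\frac{ig_\pm}{m+i}.$$

Hence $\mathrm{Var}\,A=2\sigma^2z+O(\ln z)$ and $\mathrm{Cov}(A,P^\pm(z))=g_\pm z+O(\ln z)$. Also $\mathrm{Var}(P^+(z)-P^-(z))=2z/p$. Thus, within one stack,

$$\begin{gathered}
EB^\pm=O(\ln z),\qquad E(B^++B^-)^2=vz+O(\ln^2z),\\
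E[B^+\bar\xi(z)]=-(g_++a\sigma^2)+O(z^{-1}\ln z).
\end{gathered}\tag{28}$$

*Verification of the condition.* Take three stacks $\omega_0,\omega_1,\omega_2$, from top to bottom, and label their quantities by subscripts. Let $z_1=\Phi_0(z)$ and $z_2=\Phi_1(z_1)$. Eqn. 27 gives

$$z_1=z+B_0^-+B_1^++\tilde{\mathcal O}(z^{1/4}),\qquad z_2=z_1+B_1^-+B_2^++\tilde{\mathcal O}(z^{1/4}).\tag{29}$$

Since $\delta(z)=E_1z_2-E_0z_1$, it follows that $\delta(z)=B_1^++B_1^-+\tilde{\mathcal O}(z^{1/4})$. The leading term is independent of $\omega_0$. Therefore

$$\psi(z,\omega_0)-z=\tilde{\mathcal O}(z^{1/2}),\qquad E_0\delta(z)^2=vz+\tilde{\mathcal O}(z^{3/4}),\qquad E_0|\delta(z)|^3=\tilde{\mathcal O}(z^{3/2}).\tag{30}$$

For the drift, $E_0\delta(z)=E_0(z_2-z_1)$, we apply Eqn. 26 to the pair $(\omega_1,\omega_2)$, with $\zeta=z_1$. The event $z_1=j$ is determined by $\omega_0$ together with the pilot run and first $j$ marks of $\omega_1$. So $\tau(z_1)$ is a stopping time for this pair once $\omega_0$ is adjoined to its filtration. The stopped martingale is dominated by $K\tau^{3/5}$, by Eqn. 16. Hence $E_0M_\tau=0$.

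Next, by Eqns. 28 and 29 and the independence of the stacks, both $E_0[(z_2-z)\bar\xi_2(z)]$ and $E_0[(z_1-z)\bar\xi_1(z)]$ equal $-(g_++a\sigma^2)+\tilde{\mathcal O}(z^{-1/4})$.

Finally, expanding the exponentials, the means of the two $i$th summands in Eqn. 19 add up to

$$\frac{\theta+\frac12(a^2-a'^2)\sigma^2+\kappa_++\kappa_-}{m+i+1}+O\big((m+i+1)^{-3/2}\big),$$

uniformly in $m$. The numerator is $\chi$. Hence

$$E[A^+(z)+A^-(z)]=\chi\ln\frac{1+z}{m+1}+c_m+O(z^{-1/2}),$$

where $|c_m|\le C(m+1)^{-1/2}$ with $C$ independent of $m$. The same bound holds for $ER_\infty$, by Eqn. 23 at $t=0$. Collecting terms,

$$\begin{gathered}
E_0\delta(z)=b_0-\chi\ln(1+z)+\tilde{\mathcal O}(z^{-1/4}),\\
b_0=b_*+\chi\ln(m+1)-c_m-ER_\infty.
\end{gathered}\tag{31}$$

The errors in Eqns. 30 and 31 are functions of $\omega_0$. For $z=0,1$ they have all moments, by Eqn. 22. Applying Eqn. 16 in the variable $z$ now gives Eqn. 10.

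*Proof of the Theorem.* Parts (b) and (c) follow from the Proposition and Eqns. 15 and 31.

For (a), let $N\to\infty$ in the recursion $L_k(T_N)=\Phi(L_{k+1}(T_N))$. This shows that $L_k(\infty)$ is one fixed function of the stacks at $k,k+1,\ldots$. The sequence $L_k(\infty)$ is thus stationary and ergodic, with mean $c=\lim EZ_n<\infty$. For each $j\geq1$, the sequence $L_k(T_{k+j})$ is likewise stationary and ergodic, with mean $EZ_j$. Since

$$\sum_{k\le N-j}L_k(T_{k+j})\le T_N\le\sum_{k<N}L_k(\infty),$$

the ergodic theorem, followed by $j\to\infty$, gives $T_N/N\to c$.

The time spent below $N$ after $T_N$ is $\sum_{k<N}L_k(\infty)-T_N=o(N)$. So $N-o(N)\le\lambda_t\le N$ for $T_N\le t<T_{N+1}$, and $\lambda_t/t\to1/c$. This completes the proof.

## 4 Discussion

Reversing the ladder replaces $(a,q,g_\pm,\theta)$ by $(a',1-q,-g_\mp,-\theta)$, and therefore replaces $\chi$ by $-\chi$. Whenever $\chi\ne0$, the same system is crossed in a time of order $N$ from one end and of order $N^2\ln N$ from the other. With the exact free energy as bias, the mean time would be $N(N+1)/(2p)$ from either end. On an infinite ladder with $\chi>0$, each window is abandoned after finitely many samples.

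Two one-dimensional examples show that this occurs with ordinary running averages, $\theta=0$. In both we use the fact that, at $\Delta=0$, the configuration at an accepted step has density proportional to $\min\{e^{-V(y)},e^{-V(y-h)}\}$, where $y$ is measured from the lower window.

For the harmonic well, $V=y^2/2+\text{const}$, this density is symmetric about $h/2$. Thus $q=1/2$, $g_\pm=\mp\sigma^2/2$, and

$$\chi=(2a-1)\sigma^2/4.$$

Among the rules of Eqn. 3, only the trapezoidal rule gives $\chi=0$. Informally, the rule $a=1$ acts as a ratchet. An error that obstructs the walker holds it in the window where that error is corrected, while an error that helps it forward is left behind to obstruct its return.

The trapezoidal rule does not suffice for a skewed well. Take $h=1$, and let $V$ have slope $\alpha_1>0$ for $y>0$ and slope $-\alpha_2<0$ for $y<0$. With $\alpha=\alpha_1+\alpha_2$, the density above is $e^{-V}$ shifted by $\alpha_2/\alpha$. Hence $q=\alpha_1/\alpha$, $g_+=-\alpha_1(1-e^{-\alpha_2^2/\alpha})$, and $g_-=\alpha_2(1-e^{-\alpha_1^2/\alpha})$. At $a=1/2$,

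$$\chi=\frac{\alpha_1\alpha_2}{2\alpha}\left(e^{-\alpha_2^2/\alpha}-e^{-\alpha_1^2/\alpha}\right),$$

which vanishes only if $\alpha_1=\alpha_2$. Both examples satisfy (A1)–(A3).

No pilot run of fixed length removes the effect, since $\chi$ does not depend on $m$. By Eqn. 6, however, exactly one offset $\theta$ removes it. This correction recalls the penalty of Ceperley and Dewing [18] for noisy energy differences, although here the noise is reused and is correlated with the moves. For the trapezoidal rule, the bound $|g_+|\le\sigma/\sqrt p$ gives $b_*\ge1/(2p)$. The corrected algorithm with a sufficiently long fixed pilot run therefore has $b>0$, and it crosses in a time of order $N^2$.

Even then the law need not be that of a simple random walk. The limit in Eqn. 8 has mean $b/2$ and variance $bv/12$. Up to a change of time scale, it is the random walk law exactly when $v=2b$. For the harmonic well with the trapezoidal rule and $\theta=0$, we have $v=2b_*=2/p$, so that law is recovered as $m\to\infty$. For the symmetric well $\alpha_1=\alpha_2$,

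$$v-2b_*=\alpha_1^2-2\alpha_1(1-e^{-\alpha_1/2})>0,$$

so the shape of the law differs for all large $m$, and also in the limit.

Restoring detailed balance by freezing the bias is far more costly. Take $\theta=0$, and stop adapting after a pilot run of fixed length $m\ge1$. Given the pilot data, the mean crossing time of the resulting birth and death chain is

$$\sum_{0\le j\le k<N}\frac{e^{-(\Delta_j+\cdots+\Delta_{k-1})}}{p_+(\Delta_k)}.$$

Up to end terms, the exponents are sums of independent centered variables of variance $\sigma^2/m$. By Donsker's theorem, the logarithm of this mean time is of order $\sqrt N$ in probability. This is Sinai's trapping [19], and by the Theorem, continued adaptation removes it in all three regimes.

Our results are asymptotic in $N$. The leading slowdown factor in case (b) is $p|\chi|\ln N$, which may be small for a few dozen closely spaced windows. We have not treated unequal windows, incomplete equilibration within a window, or the variant in which the force is recorded before the acceptance test. We also have no closed form for the speed in case (a), or for $b$ at finite $m$.

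In conclusion, on a homogeneous ladder the violation of balance fades as a window is revisited, but its accumulated effect after $n$ visits is $\chi\ln n$. The sign of this term decides how quickly adaptive integration first explores a long range of the order parameter.
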